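# EXCESS RISK IN THE WASSERSTEIN THREE-PLAYER GAME: A DIRECT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The three-player game for Wasserstein distributionally robust optimization (DRO) comes with a statistical guarantee: a $\mu$-approximate equilibrium has excess worst-case risk at most $3\mu+\tilde{\mathcal O}(1/\sqrt n)$. The existing proof shows that the equilibrium nearly solves the empirical DRO problem, and then imports a uniform convergence theorem for worst-case risks. We give a short, self-contained proof in which the empirical DRO problem never appears. Testing the equilibrium against one model and one multiplier, both chosen from the true distribution, reduces the excess risk to the deviation of an ordinary sample mean. Hoeffding's inequality is the only concentration result needed. The argument also shows that a constant bound on the multiplier suffices, which lowers the iteration bound in the convex case from $\mathcal O(n^2)$ to $\mathcal O(n)$.

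## 1 INTRODUCTION

Wasserstein DRO seeks a model whose risk is small under every distribution within distance $\tilde\epsilon$ of the data distribution $P$. Anonymous (n.d.), called the *source paper* below, treats this task as a game on the training sample, played by a distribution, a stochastic model and a Lagrange multiplier. Its main guarantee, Theorem 3 there, says that the model in an approximate equilibrium nearly attains the minimax risk around $P$.

The existing proof passes through the worst-case risk around the empirical distribution. It has five steps:

1. Bound the equilibrium multiplier.
2. Show that the equilibrium distribution is feasible, in the manner of Agarwal et al. (2018).
3. Deduce that the model nearly minimizes the empirical worst-case risk.
4. Apply the uniform convergence result of Lee & Raginsky (2018). This rests on strong duality, another multiplier bound, and the inequalities of McDiarmid and Dudley.
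5. Use duality and concentration again to compare the two worst-case risks of the optimal model.

Other work streamlines individual ingredients. Zhang et al. (2022) derive the duality theorem of Gao & Kleywegt (2016) and Blanchet & Murthy (2019) from concavity in the radius. Birrell & Shen (2026) cover the dual losses for all multipliers at once, but still compare empirical and population worst-case risks. Sinha et al. (2018) minimize the dual loss directly, but with a fixed multiplier instead of a prescribed radius.

Our proof starts from the fact that an equilibrium can be tested against *any* multiplier in the allowed range, including the optimal multiplier of the *population* problem. This has three consequences.

- One deterministic inequality, Lemma 3, replaces steps 1, 2, 3 and 5. It needs no estimate on the equilibrium distribution or multiplier.
- Step 4 becomes a union bound for sample means. A single finite net proves the theorem as stated (Theorem 1). Repeating the union bound at dyadic scales recovers the entropy-integral constant of the original proof (Theorem 2).
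- Shrinking the radius and taking a multiplier bound of order $1/\mu$ both turn out to be unnecessary.

Section 2 fixes notation and recalls the statement to be proved. Section 3 gives the reduction and the risk bounds, and Section 4 concludes. The appendices contain complete proofs, which use no result of the source paper and no external duality or uniform convergence theorem.

## 2 PROBLEM SETUP

Let $(\mathcal Z,d_{\mathcal Z})$ be a compact metric space of diameter $D>0$. For probability measures $Q,S$ on $\mathcal Z$, let $W(Q,S)$ be the infimum of $\mathbb E[d_{\mathcal Z}(z,z')]$ over their couplings. The loss $l:\Omega\times\mathcal Z\to[0,M]$ is measurable, and $l(\omega,\cdot)$ is $C$-Lipschitz for every $\omega$, where $C>0$.

Let $\Delta$ be the set of distributions on $\Omega$, and fix $\tilde\epsilon>0$. For $\pi\in\Delta$ put

$$l_\pi(z):=\mathbb E_{\omega\sim\pi}[l(\omega,z)],\qquad R_Q(\pi):=\mathbb E_Q[l_\pi],\qquad V(\pi):=\sup_{Q:W(Q,P)\le\tilde\epsilon}R_Q(\pi).$$

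Each $l_\pi$ is again $C$-Lipschitz with values in $[0,M]$. Let $\pi^*$ minimize $V$ over $\Delta$. The proofs work equally for any other fixed $\pi^*\in\Delta$.

Let $P_n$ be the empirical distribution of $n$ independent draws from $P$. The game with radius $\epsilon$ and multiplier bound $B$ has payoff

$$L(Q,\pi,\lambda):=-R_Q(\pi)+\lambda\,(W(Q,P_n)-\epsilon).$$

A triple $(\hat Q,\hat\pi,\hat\lambda)$ with $\hat\lambda\in[0,B]$ is a *$\mu$-approximate equilibrium*, for $\mu>0$, if

$$L(\hat Q,\pi,\lambda)-\mu\le L(\hat Q,\hat\pi,\hat\lambda)\le L(Q,\hat\pi,\hat\lambda)+\mu\quad\text{for all }Q,\ \pi\in\Delta,\ \lambda\in[0,B].\tag{1}$$

Let $\Delta_T$ consist of the uniform mixtures of at most $T$ models, with repetitions allowed. Algorithm 1 of the source paper outputs a single model, so $\hat\pi\in\Delta_1$. Its Algorithm 2, run for at most $T$ rounds, outputs $\hat\pi\in\Delta_T$. We use nothing else about the algorithms.

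**The statement to be proved.** Theorem 3 of the source paper assumes that the output of either algorithm satisfies (1) with

$$B=\frac{(2\mu+M)^2}{\mu\tilde\epsilon}+\frac{2\mu+M}{\tilde\epsilon},\qquad \epsilon=\frac{2\mu+M}{3\mu+M}\,\tilde\epsilon.\tag{2}$$

It concludes that $V(\hat\pi)-V(\pi^*)\le3\mu+\tilde{\mathcal O}(1/\sqrt n)$ with probability at least $1-\delta$. Here $\tilde{\mathcal O}$ permits powers of $\log(1/\delta)$, but no $\log n$.

To make the constant explicit, let $\mathcal N(\mathcal A,u)$ be the least size of a subset of $\mathcal A$ that is a $u$-net in the supremum norm. Set

$$\mathcal F:=\{l(\omega,\cdot):\omega\in\Omega\},\qquad \mathfrak C(\mathcal F):=\int_0^\infty\sqrt{\log\mathcal N(\mathcal F,u/2)}\,du.$$

The terms in Appendix C.2 of the source paper add up to

$$V(\hat\pi)-V(\pi^*)\le3\mu+\frac{48\sqrt T\,\mathfrak C(\mathcal F)+48\,CD+M\sqrt{2\log(2/\delta)}}{\sqrt n}.\tag{3}$$

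**The concentration tool.** Write $G_n(g):=\mathbb E_P[g]-\mathbb E_{P_n}[g]$. This is linear in $g$, and $|G_n(g)|\le2\|g\|_\infty$. For a fixed measurable $g$ with $\|g\|_\infty\le a$ and any $t>0$, the inequality of Hoeffding (1963) states that

$$\Pr\big[G_n(g)>a\sqrt{2t/n}\big]\le e^{-t}.\tag{4}$$

## 3 FROM EQUILIBRIUM TO EXCESS RISK

We first remove the $Q$-player, which leaves an ordinary empirical risk minimization problem over pairs $(\pi,\lambda)$. We then bound its sampling error.

### 3.1 GAME REFORMULATION

For $\pi\in\Delta$ and $\lambda\ge0$, the usual dual loss is

$$\varphi_{\pi,\lambda}(z):=\max_{z'\in\mathcal Z}\{l_\pi(z')-\lambda\,d_{\mathcal Z}(z,z')\}.$$

It is $\lambda$-Lipschitz, hence measurable. Taking $z'=z$ shows that it is nonnegative, and it is clearly at most $M$. The following identity is known (Blanchet & Murthy, 2019; Sinha et al., 2018). In our setting its proof takes a few lines.

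**Lemma 1.** *For every probability measure $S$ on $\mathcal Z$, every $\pi\in\Delta$ and every $\lambda\ge0$,*

$$\sup_Q\{R_Q(\pi)-\lambda W(Q,S)\}=\mathbb E_S[\varphi_{\pi,\lambda}].$$

Taking $S=P_n$ shows that the $\pi$-player and the $\lambda$-player jointly minimize a sample average.

**Lemma 2.** *If (1) holds, then for all $\pi\in\Delta$ and $\lambda\in[0,B]$,*

$$\hat\lambda\epsilon+\mathbb E_{P_n}[\varphi_{\hat\pi,\hat\lambda}]\le\lambda\epsilon+\mathbb E_{P_n}[\varphi_{\pi,\lambda}]+2\mu.$$

We use Lemma 2 at just one pair $(\pi^*,\lambda^*)$. Here $\lambda^*$ is a slope of the population worst-case risk of $\pi^*$, viewed as a function of the radius. Obtaining a multiplier from concavity in the radius is the idea of Zhang et al. (2022). Playing this multiplier in the empirical game gives the central inequality.

**Lemma 3.** *Let $0<\epsilon\le\tilde\epsilon$ and $B\ge M/\tilde\epsilon$. There is a continuous function $h^*:\mathcal Z\to[0,M]$, not depending on the sample, such that every $\mu$-approximate equilibrium satisfies*

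$$V(\hat\pi)-V(\pi^*)\le2\mu+\Big(1-\frac{\epsilon}{\tilde\epsilon}\Big)M+G_n(\varphi_{\hat\pi,\hat\lambda}-h^*).$$

The parameters (2) meet these conditions, and for them

$$2\mu+\Big(1-\frac\epsilon{\tilde\epsilon}\Big)M=3\mu-s,\qquad s:=\frac{3\mu^2}{3\mu+M}>0.\tag{5}$$

### 3.2 RISK BOUNDS

It remains to bound $G_n(h-h^*)$ over the class

$$\mathcal H:=\{\varphi_{\pi,\lambda}:\pi\in\Delta_T,\ \lambda\ge0\}.$$

We use a product net, as do Lee & Raginsky (2018) and Birrell & Shen (2026). Mixtures are rounded one component at a time, as in the source paper.

**Lemma 4.** *For every $u>0$, we have $\mathcal N(\mathcal H,u)\le\mathcal N(\mathcal F,u/2)^{2T}\lceil CD/u\rceil<\infty$.*

The spare amount $s$ in (5) pays for rounding to one such net, and the main theorem follows.

**Theorem 1.** *Choose $B$ and $\epsilon$ by (2), and let $N:=\mathcal N(\mathcal H,s/2)$, a finite number independent of $n$ and $\delta$. With probability at least $1-\delta$, every $\mu$-approximate equilibrium with $\hat\pi\in\Delta_T$ satisfies*

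$$V(\hat\pi)-V(\pi^*)\le3\mu+M\sqrt{\frac{2\log(N/\delta)}{n}}.$$

This is Theorem 3 of the source paper, for both algorithms. Unlike (3), it remains informative when $\mathfrak C(\mathcal F)=\infty$.

The number $N$ depends on $\mu$. For example, $\log N=\mathcal O(Td\log(1/\mu))$ for small $\mu$ when $l$ is Lipschitz in $\omega$ on a bounded set $\Omega\subset\mathbb R^d$. The source paper also applies its theorem with $\mu\propto1/\sqrt n$, where this logarithm would matter. It disappears if the union bound is applied at every dyadic scale, which is classical chaining (Dudley, 1967).

**Theorem 2.** *Let $0<\epsilon\le\tilde\epsilon$ and $B\ge M/\tilde\epsilon$. With probability at least $1-\delta$, every $\mu$-approximate equilibrium with $\hat\pi\in\Delta_T$ satisfies*

$$V(\hat\pi)-V(\pi^*)\le2\mu+\Big(1-\frac\epsilon{\tilde\epsilon}\Big)M+\frac{8\sqrt T\,\mathfrak C(\mathcal F)+12\,CD+3M\sqrt{\log(4/\delta)}}{\sqrt n}.$$

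*Under (2), the first two terms sum to less than $3\mu$.*

Thus (3) is recovered with the same dependence on every parameter. Only the numerical coefficients of the sampling terms differ. In both theorems the good event depends on the sample alone, so the algorithms may be randomized and may stop early.

**Remark 1.** Theorem 2 permits $\epsilon=\tilde\epsilon$ and $B=M/\tilde\epsilon$, with optimization error $2\mu$. This reflects the familiar principle that the dual domain need only contain an optimal multiplier (see Nedić & Ozdaglar, 2009).

This choice also improves the iteration count. For a loss that is convex and $K$-Lipschitz in $\omega$, with $\|\omega\|_2\le B_\Omega$ on $\Omega$, Theorem 1 of the source paper bounds the rounds of Algorithm 1 by

$$\frac{4K^2B_\Omega^2+8B^2(D+\epsilon)^2\log2}{\mu_0^2}.$$

Here $\mu=\mu_0+\mu_1$, and $\mu_1$ is the best-response accuracy. At $\mu_0=\mu_1=1/\sqrt n$ this bound is $\mathcal O(n)$ for $B=M/\tilde\epsilon$, compared with $\mathcal O(n^2)$ under (2). None of our proofs depends on this remark.

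**Remark 2.** For Algorithm 1 we have $T=1$. If $\mathfrak C(\mathcal F)<\infty$, then $\mu\propto1/\sqrt n$ gives total excess risk $\tilde{\mathcal O}(1/\sqrt n)$. For Algorithm 2, both (3) and Theorem 2 contain $\sqrt T$, and the prescribed $T$ grows as $\mu$ decreases. Neither bound gives that algorithm a constant that is uniform in $\mu$.

## 4 CONCLUSION

An approximate equilibrium of the three-player game approximately minimizes a sample average over models and multipliers. Comparing it with the population-optimal pair proves the excess risk bound without analyzing the empirical DRO problem, and allows simpler parameters. We leave open whether the particular updates of Algorithm 2 can be used to remove the factor $\sqrt T$.

## REFERENCES

Alekh Agarwal, Alina Beygelzimer, Miroslav Dudík, John Langford, and Hanna Wallach. A reductions approach to fair classification. In *International Conference on Machine Learning*, pp. 60–69, 2018.

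Anonymous. Wasserstein distributionally robust optimization: A three-player game framework. Manuscript under double-blind review, n.d.

Jeremiah Birrell and Xiaoxi Shen. Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences. *arXiv:2603.27871*, 2026.

Jose Blanchet and Karthyek Murthy. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 44(2):565–600, 2019.

Richard M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1(3):290–330, 1967.

Rui Gao and Anton J. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *arXiv:1604.02199*, 2016.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

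Jaeho Lee and Maxim Raginsky. Minimax statistical learning with Wasserstein distances. In *Advances in Neural Information Processing Systems*, pp. 2687–2696, 2018.

Angelia Nedić and Asuman Ozdaglar. Subgradient methods for saddle-point problems. *Journal of Optimization Theory and Applications*, 142(1):205–228, 2009.

Aman Sinha, Hongseok Namkoong, and John Duchi. Certifying some distributional robustness with principled adversarial training. In *International Conference on Learning Representations*, 2018.

Luhao Zhang, Jincheng Yang, and Rui Gao. A simple and general duality proof for Wasserstein distributionally robust optimization. *arXiv:2205.00362*, 2022.

## A PROOFS IN SECTION 3.1

### A.1 PROOF OF LEMMA 1

*Proof.* Integrate $l_\pi(z')-\lambda d_{\mathcal Z}(z,z')\le\varphi_{\pi,\lambda}(z)$ against a coupling of $z\sim S$ and $z'\sim Q$. Optimizing over couplings gives "$\le$".

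For "$\ge$", fix an $\eta$-net $y_1,\dots,y_k$ of $\mathcal Z$. Let $\tau(z)$ be the first $y_i$ that maximizes $l_\pi(y_i)-\lambda d_{\mathcal Z}(z,y_i)$. The map $\tau$ is Borel, since it compares finitely many continuous functions. The expression being maximized is $(C+\lambda)$-Lipschitz in $y_i$. Hence the law $Q$ of $\tau(z)$ under $z\sim S$ satisfies

$$R_Q(\pi)-\lambda W(Q,S)\ge\mathbb E_S\big[l_\pi(\tau(z))-\lambda d_{\mathcal Z}(z,\tau(z))\big]\ge\mathbb E_S[\varphi_{\pi,\lambda}]-(C+\lambda)\eta.$$

Let $\eta\to0$. □

### A.2 PROOF OF LEMMA 2

*Proof.* By (1),

$$\sup_Q[-L(Q,\hat\pi,\hat\lambda)]\le-L(\hat Q,\pi,\lambda)+2\mu\le\sup_Q[-L(Q,\pi,\lambda)]+2\mu.$$

Evaluate both suprema by Lemma 1 with $S=P_n$. □

### A.3 PROOF OF LEMMA 3

*Proof.* For $r\ge0$ let $v(r):=\sup_{Q:W(Q,P)\le r}R_Q(\pi^*)$. This function is nondecreasing. It is also concave, because mixing two couplings mixes their costs and their risks in the same proportions. So it has a supporting line at $\tilde\epsilon$, with some slope $\lambda^*\ge0$:

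$$v(r)\le V(\pi^*)+\lambda^*(r-\tilde\epsilon)\qquad\text{for all }r\ge0.$$

Taking $r=W(Q,P)$ gives $R_Q(\pi^*)-\lambda^*W(Q,P)\le V(\pi^*)-\lambda^*\tilde\epsilon$ for every $Q$. Put $h^*:=\varphi_{\pi^*,\lambda^*}$, which does not depend on the sample. By Lemma 1,

$$\lambda^*\tilde\epsilon+\mathbb E_P[h^*]\le V(\pi^*).\tag{6}$$

Since $h^*\ge0$ and $V\le M$, it follows that $\lambda^*\le M/\tilde\epsilon\le B$.

Now put $\hat h:=\varphi_{\hat\pi,\hat\lambda}$ and $\theta:=\epsilon/\tilde\epsilon\in(0,1]$. Lemma 1 gives $V(\hat\pi)\le\hat\lambda\tilde\epsilon+\mathbb E_P[\hat h]$. Average this with $V(\hat\pi)\le M$, using weights $\theta$ and $1-\theta$. As $\hat h\ge0$, we obtain

$$V(\hat\pi)\le(1-\theta)M+\hat\lambda\epsilon+\mathbb E_P[\hat h].\tag{7}$$

Combine (6) and (7) using $\epsilon\le\tilde\epsilon$, and then apply Lemma 2 at $(\pi^*,\lambda^*)$:

$$\begin{aligned}V(\hat\pi)-V(\pi^*)&\le(1-\theta)M+(\hat\lambda-\lambda^*)\epsilon+\mathbb E_P[\hat h-h^*]\\&\le(1-\theta)M+2\mu+G_n(\hat h-h^*).\end{aligned}$$

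□

## B PROOFS IN SECTION 3.2

### B.1 PROOF OF LEMMA 4

*Proof.* The class $\mathcal F$ is bounded and uniformly Lipschitz on a compact space. By the Arzelà–Ascoli theorem it is totally bounded, so $m:=\mathcal N(\mathcal F,u/2)$ is finite.

If $\lambda\ge C$, then $\varphi_{\pi,\lambda}=l_\pi$. Therefore the multipliers in $[0,C]$ already generate all of $\mathcal H$. The definition of $\varphi$ also gives

$$\|\varphi_{\pi,\lambda}-\varphi_{\pi',\lambda'}\|_\infty\le\|l_\pi-l_{\pi'}\|_\infty+D|\lambda-\lambda'|.$$

Round each component of $\pi$ to a $(u/2)$-net of $\mathcal F$ of size $m$. This produces at most $m^{2T}$ averages: one if $m=1$, and at most $m+\dots+m^T\le m^{T+1}$ otherwise. Split $[0,C]$ into $\lceil CD/u\rceil$ equal intervals and round $\lambda$ to the nearest midpoint. Each of the two roundings moves $\varphi_{\pi,\lambda}$ by at most $u/2$. □

### B.2 PROOF OF THEOREM 1

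*Proof.* Fix an $(s/2)$-net of $\mathcal H$ of size $N$. Each of its elements $g$ satisfies $\|g-h^*\|_\infty\le M$. By (4) and a union bound, with probability at least $1-\delta$ all of them satisfy

$$G_n(g-h^*)\le M\sqrt{2\log(N/\delta)/n}.$$

The element nearest to $\varphi_{\hat\pi,\hat\lambda}$ also satisfies $G_n(\varphi_{\hat\pi,\hat\lambda}-g)\le s$. Add the two bounds, and apply Lemma 3 and (5). □

### B.3 PROOF OF THEOREM 2

*Proof.* Put $u_j:=2^{-j}M$ and $\mathcal H_0:=\{h^*\}$. For $j\ge1$, let $\mathcal H_j\subset\mathcal H$ be a $u_j$-net of size $N_j:=\mathcal N(\mathcal H,u_j)$. Give each $g\in\mathcal H_j$ a parent $p_j(g)\in\mathcal H_{j-1}$ within distance $u_{j-1}$. This is possible for $j=1$ because all the functions take values in $[0,M]$.

By (4) and a union bound, with probability at least $1-\sum_{j\ge1}2^{-j}\delta=1-\delta$,

$$G_n(g-p_j(g))\le b_j:=u_{j-1}\sqrt{\frac{2\log(2^jN_j/\delta)}{n}}\qquad\text{for all }j\ge1,\ g\in\mathcal H_j.$$

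Given $h\in\mathcal H$, round it to $\mathcal H_J$ and follow parents down to $h^*$. This gives $G_n(h-h^*)\le2u_J+\sum_{j\le J}b_j$. Letting $J\to\infty$, we get $G_n(h-h^*)\le\sum_{j\ge1}b_j$.

It remains to sum the series. Since $u_{j-1}=4(u_j-u_{j+1})$ and covering numbers are nonincreasing in $u$,

$$\sum_{j\ge1}u_{j-1}\sqrt{\log N_j}\le4\int_0^\infty\sqrt{\log\mathcal N(\mathcal H,u)}\,du\le4\sqrt{2T}\,\mathfrak C(\mathcal F)+8\,CD.$$

The second inequality uses Lemma 4, together with the fact that $\log\lceil CD/u\rceil$ is at most $CD/u$ and vanishes for $u\ge CD$. By Jensen's inequality and $\sum_{j\ge1}j2^{-j}=2$,

$$\sum_{j\ge1}u_{j-1}\sqrt{\log(2^j/\delta)}\le2M\sqrt{\log(4/\delta)}.$$

Using $\sqrt{x+y}\le\sqrt x+\sqrt y$, we conclude that

$$\sum_{j\ge1}b_j\le\frac{8\sqrt T\,\mathfrak C(\mathcal F)+12\,CD+3M\sqrt{\log(4/\delta)}}{\sqrt n}.$$

Take $h=\varphi_{\hat\pi,\hat\lambda}$ and apply Lemma 3. The last assertion of the theorem is (5). □
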